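# Approachability in Unknown Stochastic Games without Resets

Claude

*Autonomous unpublished manuscript*

## Abstract

We study an agent who must steer an average vector payoff into a convex set, along one trajectory of a finite stochastic game with unknown dynamics and an arbitrary opponent. Earlier learning guarantees for this problem are asymptotic and require a recurrent state. We first prove a bound that needs no structural assumption. If the kernel has $M$ positive entries, a learner matches in $\tilde O(Mn)$ steps, up to a constant, the accuracy that an agent who knows the game can maintain over $n$ steps. Hence every convex set that is approachable from all states can be approached without knowing the game. We then determine the minimax rates up to logarithms. They are $\sqrt{DM/T}$ when some state recurs within expected time $D$, and $(D/T)^{1/3}+\sqrt{DM/T}$ in communicating games of diameter $D$. The cube-root term is necessary even in a known game with two objectives and $O(\log T)$ states. For scalar communicating games, we improve the high-probability cumulative regret from order $T^{2/3}$ to $\tilde O(\sqrt{DMT})$.

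## 1 Introduction

A controller often has to meet several long-run requirements while another party acts on the same system. For example, a scheduler must keep delay and energy use within agreed limits while a competing transmitter changes the state of the channel. The requirements define a convex set for the average payoff vector. Blackwell (1956) characterized the convex sets that can be approached in a repeated game, and showed that the distance decays as $T^{-1/2}$.

Shimkin and Shwartz (1993) extended this theory to stochastic games in which some state recurs under all strategies. Mannor and Shimkin (2004) gave asymptotically convergent learning algorithms under the same condition. Finite-time learning bounds are available when the game is reset after each episode (Yu et al., 2021). For a single trajectory, two questions have, to our knowledge, remained open. Is recurrence needed for learning? And at what rate can the set be approached?

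The rate is unsettled even for one objective. In communicating games, the high-probability regret bound of Wei et al. (2017) grows as $T^{2/3}$, while the $\sqrt T$ bound of Jafarnia-Jahromi et al. (2024) is Bayesian.

Without recurrence, a bounded bias function may not exist. When one exists, it can jump as the steering direction changes. For the first difficulty we propose UC-Tube, which optimistically maximizes the *probability* of staying near the target and starts a new epoch whenever it strays. This caps the loss of every epoch, including those planned with a poor model. For the second we propose UC-Steer, which changes direction rarely, and we show that the resulting cost is unavoidable.

Our contributions are as follows. First, we bound the learner's distance by that of an informed agent in every finite game and every norm (Theorem 5.3), which removes the recurrence assumption (Corollary 5.4). Second, we give a polynomial-time algorithm with finite-time rates for recurrent, communicating and scalar games (Theorem 5.7). Finally, we prove matching lower bounds (Theorems 6.1 and 6.2). In particular, no bound of the form $\mathrm{poly}(S,A,B,D,d)\,T^{-\alpha}$ with $\alpha>1/3$ holds for communicating games.

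## 2 Related Works

**Approachability with states:** Milman (2006) studies general stochastic games with a known model. Kalathil et al. (2017) give an asymptotic learning scheme for Stackelberg stochastic games. Without an opponent, Cheung (2019) obtains the rate $T^{-1/3}$ for non-smooth objectives in communicating MDPs by delaying gradient updates. UC-Steer also delays its updates, within the reduction to online linear optimization of Abernethy et al. (2011) and Agrawal and Devanur (2014). Chen et al. (2020) bound the cost of rare updates in online convex optimization. Their result does not imply Theorem 6.1, which applies to every strategy in a small finite game.

**Optimistic learning:** Our epochs have the explore-or-exploit structure of R-max (Brafman and Tennenholtz, 2002) and use the count doubling of Jaksch et al. (2010). Hellinger change of measure is a standard tool in model-based learning (Foster et al., 2021), and planning under a span constraint appears in Fruit et al. (2018). Agarwal et al. (2022) analyze randomized policies through the Bellman error of an optimistic bias, and remove constraint violations by tightening. We use these two techniques in Lemma 5.6 and Corollary 5.8. For scalar MDPs with dense kernels, sharper dependence on $S$ than ours is known (see Zamir et al., 2026).

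| Work | Games | Payoff | Average error |
|---|---|---|---|
| Mannor and Shimkin (2004) | recurrent | vector | $o(1)$ |
| Wei et al. (2017) | communicating | scalar | $\tilde O((DS^2AB/T)^{1/3})$ |
| Jafarnia-Jahromi et al. (2024) | communicating | scalar | $\tilde O(HS\sqrt{AB/T})$, Bayesian |
| This work | all | vector | informed rate at time $T/\tilde O(M)$ |
| This work | recurrent | vector | $\tilde\Theta(\sqrt{DM/T})$ |
| This work | communicating | vector | $\tilde\Theta((D/T)^{1/3}+\sqrt{DM/T})$ |
| This work | bias span $H$ | scalar | $\tilde\Theta(\sqrt{HM/T})$ |

*Table 1: Learning without resets. In communicating games, $H\le 2D$. When the payoff is determined by the transition, $M\le S^2AB$.*

## 3 Problem Formulation

The game has finite sets $\mathcal S,\mathcal A,\mathcal B$ of states, agent actions and opponent actions, with sizes $S,A,B$. It has a finite set $\mathcal O\subset\mathcal S\times\mathbb R^d$ of outcomes $(s',r)$, all with $\|r\|\le1$. At time $t$ the players choose $a_t$ and $b_t$ simultaneously. Then $(s_{t+1},r_t)\sim P(\cdot|z_t)$, where $z_t=(s_t,a_t,b_t)$. Actions and outcomes are observed. The opponent may use any map from histories to mixed actions, and may know $P$ and the agent's algorithm.

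The agent knows $\mathcal S,\mathcal A,\mathcal B,\mathcal O$ and a number
$$M\ge\sum\nolimits_z|\operatorname{supp}P(\cdot|z)|.$$
The choice $M=SAB|\mathcal O|$ is always valid. An agent who also knows $P$ is called *informed*.

Let $X_n=\sum_{t\le n}r_t$ and $\bar r_n=X_n/n$. The target $C$ is closed, convex and meets the unit ball. It is *approachable from $s$* if an informed agent starting at $s$ can ensure $\mathbb E\operatorname{dist}(\bar r_n,C)\to0$ uniformly over opponents. Convexity gives
$$\operatorname{dist}(x+x',(m+m')C)\le \operatorname{dist}(x,mC)+\operatorname{dist}(x',m'C).\tag{1}$$
In particular, one step increases $\operatorname{dist}(X_m,mC)$ by at most $2$.

**Definition 3.1.** The *informed radius* $\rho^*(n)$ is the least integer $\rho\ge0$ such that, from every state, some informed strategy ensures against every opponent that
$$\mathbb P\big(\operatorname{dist}(X_m,mC)\le\rho\ \text{ for all } m\le n\big)\ge1/2 .$$

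Theorem 5.3 needs nothing further. For explicit rates, we take the norm to be Euclidean and allow a general convex cost $f(\bar r_T)$.

**Assumption 3.2.** On the unit ball, $f(u)=\max_{\theta\in\Theta}\{\langle\theta,u\rangle-c(\theta)\}$. Here $\Theta$ is a known closed convex subset of the unit ball, and $c:\mathbb R^d\to\mathbb R$ is known, convex and 1-Lipschitz.

Every convex 1-Lipschitz $f$, including $\operatorname{dist}(\cdot,C)$, has this form. Take $\Theta$ to be the unit ball and $c(\theta)=\max_{\|u\|\le1}\{\langle\theta,u\rangle-f(u)\}$. Next, define the Shapley operator
$$(\mathcal T_\theta h)(s)=\min_{\pi\in\Delta(\mathcal A)}\max_b\sum\nolimits_a\pi(a)\,\mathbb E_{P(\cdot|s,a,b)}[\langle\theta,r\rangle+h(s')].$$

**Assumption 3.3.** For a known $H\ge1$ and every $\theta\in\Theta$, there are $\lambda(\theta)\in[-1,1]$ and $h_\theta\in[0,H]^{\mathcal S}$ with $\mathcal T_\theta h_\theta=\lambda(\theta)+h_\theta$.

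A game is *$D$-communicating* if, against each stationary opponent, the agent can reach any state from any other in expected time at most $D$. This is the finite-diameter condition of Wei et al. (2017). A game is *$D$-recurrent* if, from every state and under all strategies, the next arrival at a known state $s_0$ takes expected time at most $D$.

**Lemma 3.4.** *Assumption 3.3 holds with $H=2D$ in $D$-communicating games and with $H=4D$ in $D$-recurrent games. Under Assumptions 3.2 and 3.3, let $v^*=\sup_{\theta\in\Theta}\{\lambda(\theta)-c(\theta)\}$. Then every agent has $\sup_{\rm opponents}\mathbb Ef(\bar r_T)\ge v^*-H/T$.*

The proof is in Appendix A. We accordingly define the regret as
$$R(T)=f(\bar r_T)-v^*.$$

**Remark 3.5.** If $C$ is approachable and $f=\operatorname{dist}(\cdot,C)$, Lemma 3.4 gives $v^*\le0$, so $\operatorname{dist}(\bar r_T,C)\le R(T)$. If $d=1$, $\Theta=\{1\}$ and $c=0$, then $TR(T)$ is the usual regret against the value of a zero-sum game.

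## 4 Algorithm

Fix a horizon $T$ and $\delta\in(0,1)$, and put
$$\Lambda=\ln(8SAB|\mathcal O|T^2/\delta),\qquad G=M\Lambda\log_2(2T).$$
Thus $G=\tilde O(M)$. Write $\operatorname{hel}^2(p,q)=\sum_o(\sqrt{p(o)}-\sqrt{q(o)})^2\le2$.

Both algorithms use the same confidence sets. If $z$ has not been visited before time $t$, let $\mathcal P_t(z)=\Delta(\mathcal O)$ and $w_t(z)=2$. Otherwise, let $m$ be the largest power of two not exceeding its number of visits. Let $\hat P$ be the empirical law of its first $m$ outcomes, with support size $\hat\Gamma$, and set
$$\mathcal P_t(z)=\{Q:\operatorname{hel}^2(Q,\hat P)\le\hat\Gamma\Lambda/m\},\qquad w_t(z)=\min\{2,4\hat\Gamma\Lambda/m\}.$$
The *width* $w_t(z)$ bounds $\operatorname{hel}^2$ between any two members of $\mathcal P_t(z)$. The sets change only when a visit count reaches a power of two, which we call a *refresh*. They are *valid* if $P(\cdot|z)\in\mathcal P_t(z)$ for all $z$.

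The first algorithm plans $n$ steps ahead. For a radius $\rho$, let $I_m(x)=\mathbf 1\{\operatorname{dist}(x,mC)\le\rho\}$. Set $W_n^\rho(s,x)=I_n(x)$ and, for $m<n$,
$$W^\rho_m(s,x)=I_m(x)\max_{\pi}\min_b\sum_a\pi(a)\max_{Q\in\mathcal P_t(s,a,b)}\mathbb E_Q\big[W^\rho_{m+1}(s',x+r)\big].\tag{2}$$

> **Algorithm 1: UC-Tube.** Let $n=\lceil T/G\rceil$. Repeat until time $T$:
> 1. Start an epoch at the current state $s$. Take the least integer $\rho\ge0$ with $W_0^\rho(s,0)\ge1/2$.
> 2. Play the maximizing mixed actions in (2), where $m$ and $x$ are the number of steps and the total payoff in this epoch.
> 3. End the epoch after the first step at which (a) $m=n$, (b) a refresh occurs, (c) the widths $w_t(z_t)$ in this epoch sum to at least $1/16$, or (d) $I_m(x)=0$.

Step 1 is well defined because $\rho=2n$ always qualifies. The recursion (2) is finite, but its size can be exponential in $d$.

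The second algorithm solves only scalar problems. Let $\tilde{\mathcal T}_\theta$ be $\mathcal T_\theta$ with each expectation replaced by its minimum over $\mathcal P_t(s,a,b)$.

> **Plan$(\theta)$.** For $\lambda=-1,-1+1/T,\dots,1$, start from $h=0$ and repeat:
> 1. Compute $h^+=\max\{0,\tilde{\mathcal T}_\theta h-\lambda\}$.
> 2. If $h^+\le h+1/T$ at every state, return $(\lambda,h)$.
> 3. If $\max_s h^+(s)>H$, move to the next $\lambda$. Otherwise set $h=h^+$.

> **Algorithm 2: UC-Steer.** Choose any $\theta_1\in\Theta$. For epochs $e=1,2,\dots$:
> 1. Call Plan$(\theta_e)$ at the start of the epoch and after each refresh. Play the minimizing mixed actions in $\tilde{\mathcal T}_{\theta_e}h$.
> 2. End the epoch by the rule in Theorem 5.7. Let $\tau_e$ be its length and $Y_e$ its total payoff.
> 3. With $u_e\in\partial c(\theta_e)$ and $\eta_e=(\sum_{i\le e}\tau_i^2)^{-1/2}$, let $\theta_{e+1}$ be the projection of $\theta_e+\eta_e(Y_e-\tau_eu_e)$ onto $\Theta$.

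## 5 Regret Analysis

We begin by bounding the total uncertainty that either algorithm can encounter.

**Lemma 5.1.** *With probability at least $1-\delta/4$, the confidence sets are valid at all $t\le T$. Almost surely, there are at most $G/2$ refreshes and $\sum_{t\le T}w_t(z_t)\le5G$.*

The proof, by the method of types, is in Appendix B.

Say that an epoch of UC-Tube *fails* if it ends by rule (d) alone. Every other epoch consumes time or uncertainty, and the next lemma limits the failures.

**Lemma 5.2.** *Given any history at which an epoch starts with valid sets, its radius is at most $\rho^*(n)$ and it fails with probability at most $3/4$.*

*Proof Sketch.* Under the optimistic transitions, failure has probability at most $1/2$. Rule (c) keeps the real and optimistic laws within total variation distance $1/4$. Appendix C gives the full proof.

There are therefore $O(G)$ epochs, and each contributes at most $\rho^*(n)+2$ to the distance. This yields our first result, proved with its corollary in Appendix C.

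**Theorem 5.3.** *For every game, norm, initial state and opponent, UC-Tube satisfies, with probability at least $1-\delta$,*
$$\max_{t\le T}\operatorname{dist}(X_t,tC)\le500\,G\,(\rho^*(n)+2),\qquad n=\lceil T/G\rceil .$$
*In particular, if $T\ge G$, then $\operatorname{dist}(\bar r_T,C)\le1000\,(\rho^*(n)+2)/n$.*

**Corollary 5.4.** *There is a strategy, independent of $P$, with the following property. Whenever $C$ is approachable from every state, $\operatorname{dist}(\bar r_T,C)\to0$ almost surely against every opponent, and in expectation uniformly over opponents.*

Approachability from the initial state alone would not suffice. The first action could choose between a good and a bad absorbing state, with unknown labels.

### 5.1 Steering Algorithm

The regret of UC-Steer has three sources: stale directions, model error together with noise, and changes of the bias function. We first check that the planner is optimistic.

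**Lemma 5.5.** *Plan$(\theta)$ applies $\tilde{\mathcal T}_\theta$ at most $(2T+1)(SHT+1)$ times. Its output satisfies $h\in[0,H]^{\mathcal S}$ and $\tilde{\mathcal T}_\theta h\le\lambda+1/T+h$. If the sets are valid, then $\lambda\le\lambda(\theta)+1/T$.*

Each application solves $S$ matrix games and $SAB$ convex programs. UC-Steer thus needs polynomially many convex programs, projections onto $\Theta$ and subgradients of $c$.

Let $\theta_t,\lambda_t,h_t$ be the quantities in use at time $t$. Shift $h_t$ so that $h_t(s_0)=0$, where $s_0$ is the recurrent state if one is given and any fixed state otherwise. When $HG\le T$, define
$$\kappa=\tfrac12\sqrt{G/(HT)},\qquad \varphi_t=h_t-\kappa h_t^2,$$
$$\ell_t=\langle\theta_t,r_t\rangle-\lambda_t-1/T,\qquad Z_t=\ell_t+\varphi_t(s_{t+1})-\varphi_t(s_t).$$
Thus $Z_t$ is the realized Bellman error of a slightly concave transform of the bias.

**Lemma 5.6.** *Suppose $HG\le T$. With probability at least $1-3\delta/4$, the sets are always valid and $\sum_{t\le T}Z_t\le1400\sqrt{HGT}$.*

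*Proof Sketch.* Concavity produces a negative drift proportional to the squared increment of $h_t$. This drift absorbs the variance terms from both the noise and the model error. Appendix D proves this lemma, Lemma 5.5 and the next theorem.

**Theorem 5.7.** *Under Assumptions 3.2 and 3.3, each of the following holds for UC-Steer against every opponent, with probability at least $1-\delta$ and with absolute constants.*

1. *With epochs of length $\lceil H^{2/3}T^{1/3}\rceil$,*
$$R(T)=O\big((H/T)^{1/3}+\sqrt{HG/T}\big).$$
2. *In a $D$-recurrent game, with $H=4D$ and epochs ending at each arrival at $s_0$,*
$$R(T)=O\big(\sqrt{DG/T}\big).$$
3. *If $\Theta$ is a single point, with one epoch,*
$$R(T)=O\big(\sqrt{HG/T}\big).$$

### 5.2 Further Modifications

Tightening the target turns a small distance into exact feasibility.

**Corollary 5.8.** *Let the game be communicating or recurrent, and let $\epsilon$ be the corresponding bound in Theorem 5.7. Let $f,g$ be convex and 1-Lipschitz. Suppose that, for known $v$ and $\zeta\ge\epsilon$, the sets*
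$$C_0=\{\|u\|\le1:f(u)\le v,\ g(u)\le0\},\qquad C_1=\{\|u\|\le1:g(u)\le-\zeta\}$$
*are approachable. Run UC-Steer on $F=\max\{f-v-2\epsilon/\zeta,\ g+\epsilon\}$. With probability at least $1-\delta$, we have $g(\bar r_T)\le0$ and $f(\bar r_T)\le v+\epsilon(1+2/\zeta)$.*

*Proof.* Fix $\theta$. The opponent can ensure $\mathbb E\langle\theta,\bar r_n\rangle\ge\lambda(\theta)-H/n$ (Appendix A). Since $C_i$ is compact and approachable, it contains a point $u_i$ with $\langle\theta,u_i\rangle\ge\lambda(\theta)$. The point $u=(1-\epsilon/\zeta)u_0+(\epsilon/\zeta)u_1$ has $F(u)\le0$. With $c$ representing $F$, we get $\lambda(\theta)-c(\theta)\le\langle\theta,u\rangle-c(\theta)\le0$. So $v^*\le0$ for $F$, and Theorem 5.7 gives $F(\bar r_T)\le\epsilon$. ∎

## 6 Lower Bounds

We first show that the cube-root term comes from control and persists when the model is known.

**Theorem 6.1.** *There is an absolute constant $c_0>0$ such that the following holds for all integers $K\ge1$ and $T\ge K/c_0$. There is a $KS$-communicating game with $d=2$, $A=3$, $B=2$ and $S=O(\log T)$, an approachable cone $C$, an initial state and an opponent such that every informed agent has*
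$$\mathbb E\operatorname{dist}(\bar r_T,C)\ge c_0\,(K/T)^{1/3}/\log T .$$

*Proof Sketch.* The game has two components, and moving between them is costly. Using the folding construction of Telgarsky (2016), we make their scalar values opposite sawtooth functions of the direction, with exponentially many teeth in $S$. Every direction is safe in one component, so $C$ is approachable. The opponent, however, can always find a nearby direction that is unsafe in the current component. Appendix E.1 gives the full proof.

The statistical term is also necessary, by the two-state example of Jaksch et al. (2010).

**Theorem 6.2.** *Let $D\ge4$, $A\ge2$, $M=4A$ and $T\ge DM$. There is a half-line $C$ and a family of scalar games, each $D$-recurrent and $D$-communicating with $M$ positive entries, in which $\rho^*(n)\le\sqrt{Dn}+D$ and $C$ is approachable. Every learner has $\mathbb E\operatorname{dist}(X_T,TC)\ge\sqrt{DMT}/384$ in one of these games.*

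The proof is in Appendix E.2. In this family $M(\rho^*(\lceil T/M\rceil)+2)=O(\sqrt{DMT})$, so Theorem 5.3 is also tight up to logarithms.

## 7 Conclusion

Approachability from every state suffices for learning, and not knowing the game slows the agent by a factor of at most $\tilde O(M)$. Blackwell's exponent $1/2$ holds in recurrent games and for scalar communicating games. For communicating games with vector payoffs, the minimax exponent is $1/3$.

Three questions remain. Our bounds are tight in $M$, but we have not determined the best separate dependence on $S$ and $B$ for dense kernels. UC-Tube is not efficient in high dimension. Finally, the game in Theorem 6.1 depends on $T$. A $T^{-1/2}$ rate for each fixed communicating game is therefore not excluded, although its constant would have to be exponential in $S$ in the worst case.

## A Assumptions and Their Justification

*Proof of Lemma 3.4.* By Shapley (1953), the $\gamma$-discounted game with cost $\langle\theta,r\rangle$ has stationary optimal strategies and a value $V_\gamma=\mathcal T_\theta(\gamma V_\gamma)$. Also $|V_\gamma|\le1/(1-\gamma)$. For any time $\tau$, the discounted cost of the first $\tau$ steps has absolute value at most $\tau$, and so does $(1-\gamma^\tau)V_\gamma(s')$.

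In a communicating game, fix the opponent's optimal stationary strategy. The agent can travel from $s$ to $s'$ and then play optimally, so $V_\gamma(s)\le V_\gamma(s')+2D$. In a recurrent game, stopping optimal play at $s_0$ gives $|V_\gamma(s)-V_\gamma(s_0)|\le2D$.

In both cases $h_\gamma=V_\gamma-\min V_\gamma$ lies in $[0,H]^{\mathcal S}$ and satisfies
$$\mathcal T_\theta(\gamma h_\gamma)=h_\gamma+(1-\gamma)\min V_\gamma .$$
A subsequential limit as $\gamma\to1$ gives Assumption 3.3.

For the last claim, the minimax theorem gives the opponent mixed actions with $\mathbb E[\langle\theta,r\rangle+h_\theta(s')]\ge\lambda(\theta)+h_\theta(s)$ against every $a$. Summing yields $\mathbb E\langle\theta,\bar r_T\rangle\ge\lambda(\theta)-H/T$. Now use $f(u)\ge\langle\theta,u\rangle-c(\theta)$. ∎

## B Concentration Bound Results

*Proof of Lemma 5.1.* The successive outcomes at each $z$ may be drawn in advance, independently from $P(\cdot|z)$. For $m$ draws, at most $(|\mathcal O|m)^k$ empirical laws have support size $k$. Each such law $Q$ occurs with probability at most
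$$e^{-m\,\mathrm{KL}(Q\|P(\cdot|z))}\le e^{-m\operatorname{hel}^2(Q,P(\cdot|z))}.$$
The probability that some set is invalid is therefore at most
$$SAB\,T\sum_{k\ge1}\big(|\mathcal O|Te^{-\Lambda}\big)^k\le\delta/4 .$$

There are at most $\log_2(2T)$ powers of two up to $T$. Since $\Lambda>2$ and $M\ge SAB$, there are at most $SAB\log_2(2T)\le G/2$ refreshes. The set built from $m$ outcomes of $z$ is used for at most $m$ visits, whose widths sum to at most $4|\operatorname{supp}P(\cdot|z)|\Lambda$. Adding the first visits gives $\sum_tw_t(z_t)\le4G+2SAB\le5G$. ∎

## C Distance Bound for UC-Tube

### C.1 Proof of Lemma 5.2

When every confidence set is the singleton $\{P(\cdot|z)\}$, recursion (2) is backward induction for the finite zero-sum game in Definition 3.1. Enlarging the sets only increases $W^\rho$. Valid sets therefore give $\rho\le\rho^*(n)$.

Keep both players' strategies and the stopping rules fixed, and consider three laws for the epoch:

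- Under $\mathbb P$, outcomes follow $P$.
- Under $\mathbb Q$, they follow the maximizing distributions in (2).
- Under $\mathbb Q'$, they follow these maximizers, except at a step that triggers rule (c), where they follow $P$.

The third law is well defined because rule (c) is decided by $z_t$, before the outcome is drawn.

Under $\mathbb Q$, the process $W^\rho_m$ is a submartingale in $[0,1]$ until the epoch ends. It starts at or above $1/2$ and ends at $0$ on failure, so $\mathbb Q(\text{fail})\le1/2$. A failing path never triggers rule (c), so $\mathbb Q'(\text{fail})=\mathbb Q(\text{fail})$.

Define the affinity of two laws as $\sum\sqrt{pq}=1-\operatorname{hel}^2(p,q)/2$. Consider a history in the epoch whose widths sum to $1/16-\beta$, with $\beta>0$. We claim that its continuation laws under $\mathbb P$ and $\mathbb Q'$ have affinity at least $1-\beta/2$.

We use backward induction. The claim is trivial once the epoch has ended. Otherwise the next actions have the same law under both measures, so we may condition on them. Let their width be $w$. If $w\ge\beta$, this is the last step and the two laws agree. If $w<\beta$, the affinity is at least
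$$(1-w/2)\big(1-(\beta-w)/2\big)\ge1-\beta/2 .$$

At the start of the epoch, the claim gives $\operatorname{hel}^2(\mathbb P,\mathbb Q')\le1/16$. Total variation distance is at most $\operatorname{hel}$, so $\mathbb P(\text{fail})\le1/2+1/4$. ∎

### C.2 Proof of Theorem 5.3

Rule (a) ends at most $T/n\le G$ epochs. By Lemma 5.1, rule (b) ends at most $G/2$ and rule (c) at most $80G$. Including an epoch cut off at time $T$, at most $82G$ epochs do not fail.

Assign the factor $7/6$ to an epoch that starts with valid sets and fails. Assign $1/2$ to every other epoch. Since $\frac34\cdot\frac76+\frac14\cdot\frac12=1$, Lemma 5.2 makes the running product a nonnegative supermartingale. By Ville's inequality, it stays below $2/\delta$ with probability at least $1-\delta/2$.

On this event and the validity event, the number of failures is at most
$$\frac{82G\ln2+\ln(2/\delta)}{\ln(7/6)}\le376G .$$
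So there are at most $500G$ epochs. By rule (d), every initial segment of an epoch, of length $m$ and payoff $x$, has $\operatorname{dist}(x,mC)\le\rho^*(n)+2$. Summing with (1) proves the first claim. The second follows from $Gn\le2T$. ∎

### C.3 Proof of Corollary 5.4

Fix $\epsilon>0$. There is an $m$ such that, from every state, an informed agent can ensure $\mathbb E\operatorname{dist}(X_m,mC)\le\epsilon m$. Restarting these strategies every $m$ steps and using (1) gives
$$\mathbb E\max_{t\le n}\operatorname{dist}(X_t,tC)\le\epsilon n+2m .$$
By Markov's inequality, $\rho^*(n)\le2\epsilon n+4m+1$. Hence $\rho^*(n)=o(n)$.

Run UC-Tube afresh in phases $j=0,1,\dots$, with horizon $2^j$ and $\delta=2^{-j-1}$. Then $G=O(j^2)$, so the bound of Theorem 5.3 for phase $j$ is $o(2^j)$. By the Borel–Cantelli lemma, it holds in all but finitely many phases. Summing with (1) gives almost sure convergence. The exceptional event of each phase adds at most $2\cdot2^j\delta=1$ to the expected distance, which gives uniform convergence in expectation. ∎

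## D Regret Bound for UC-Steer

### D.1 Proof of Lemma 5.5

The map $h\mapsto h^+$ is monotone, so the iterates from $0$ are nondecreasing. Each iteration that continues raises $\sum_sh(s)$ by more than $1/T$ and keeps $h\le H$. This bounds the number of iterations. The value $\lambda=1$ is accepted immediately, so the planner always returns. The acceptance test gives the stated inequality.

Suppose the sets are valid and $\lambda\ge\lambda(\theta)$. If $h\le h_\theta$, then $h^+\le\max\{0,\mathcal T_\theta h_\theta-\lambda\}\le h_\theta\le H$. Such a $\lambda$ is never rejected, so the output is at most $\lambda(\theta)+1/T$. ∎

### D.2 Regret breakdown

We always have $R(T)\le2$, so we may assume $HG\le T$. Let $\theta$ attain the maximum defining $f(\bar r_T)$. Since $c(\theta)\ge c(\theta_e)+\langle\theta-\theta_e,u_e\rangle$,
$$Tf(\bar r_T)\le\sum_e\langle\theta-\theta_e,Y_e-\tau_eu_e\rangle+\sum_t\big(\langle\theta_t,r_t\rangle-c(\theta_t)\big).$$
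With valid sets, Lemma 5.5 gives $\langle\theta_t,r_t\rangle-c(\theta_t)\le\ell_t+v^*+2/T$. Hence
$$TR(T)\le R_1+R_2+R_3+2,\tag{3}$$
where
$$R_1=\sum_e\langle\theta-\theta_e,Y_e-\tau_eu_e\rangle,\qquad R_2=\sum_tZ_t,\qquad R_3=\sum_t\big(\varphi_t(s_t)-\varphi_t(s_{t+1})\big).$$

### D.3 Bounding $R_1$

We have $\|Y_e-\tau_eu_e\|\le2\tau_e$, and projection is nonexpansive. Therefore
$$R_1\le\sum_e\frac{\|\theta_e-\theta\|^2-\|\theta_{e+1}-\theta\|^2}{2\eta_e}+2\sum_e\eta_e\tau_e^2\le6\Big(\sum_e\tau_e^2\Big)^{1/2}.\tag{4}$$
The last step uses that $\Theta$ has diameter at most $2$, that $\eta_e$ decreases, and that $\sum_e\eta_e\tau_e^2\le2(\sum_e\tau_e^2)^{1/2}$.

### D.4 Bounding $R_2$: proof of Lemma 5.6

For laws $p,q$, write $p-q=(\sqrt p-\sqrt q)^2+2\sqrt q(\sqrt p-\sqrt q)$. For any function $\psi$ with $|\psi|\le1$, this gives
$$\mathbb E_p\psi\le\mathbb E_q[\psi+\psi^2]+2\operatorname{hel}^2(p,q).\tag{5}$$

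Condition on a history before time $t$ with valid sets. Let $\mathbb E_t$ average over both actions and the real outcome. Let $\tilde{\mathbb E}_t$ instead draw the outcome from the minimizing distribution in $\tilde{\mathcal T}_{\theta_t}h_t$. The two joint laws have $\operatorname{hel}^2$ at most $\bar w_t=\mathbb E_tw_t(z_t)$.

Put $\Delta=h_t(s_{t+1})-h_t(s_t)$. Lemma 5.5 gives $\tilde{\mathbb E}_t[\ell_t+\Delta]\le0$. We also have $|\ell_t|\le3$, $|h_t|\le H$, $|\Delta|\le H$ and $\kappa H\le1/2$. Expanding $\varphi_t$,
$$Z_t=(1-2\kappa h_t(s_t))(\ell_t+\Delta)+2\kappa h_t(s_t)\ell_t-\kappa\Delta^2 .$$
The first coefficient is nonnegative, and $y\mapsto y-\kappa y^2$ is 2-Lipschitz on $[-H,H]$. Thus
$$\tilde{\mathbb E}_tZ_t\le6\kappa H-\kappa\tilde{\mathbb E}_t\Delta^2,\qquad |Z_t|\le3+2|\Delta|,\qquad Z_t^2\le18+8\Delta^2 .$$

Let $\mu=\kappa/24$, so that $|\mu Z_t|\le1/2$. Apply (5) to $\psi=e^{\mu Z_t}-1$, using $e^{2y}-e^y\le y+3y^2$ for $|y|\le1/2$:
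$$\mathbb E_te^{\mu Z_t}-1\le\mu\tilde{\mathbb E}_tZ_t+3\mu^2\tilde{\mathbb E}_tZ_t^2+2\bar w_t\le198\mu^2H+2\bar w_t .$$
The terms in $\Delta^2$ cancel because $\mu\kappa=24\mu^2$.

It follows that $\exp\sum_t(\mu Z_t-198\mu^2H-2\bar w_t)$, summed over times with valid sets, is a supermartingale. So is $\exp\sum_t(\bar w_t/4-w_t(z_t)/2)$, because $e^{-w/2}\le1-w/4$ on $[0,2]$.

Apply Markov's inequality to each at level $\delta/4$, and use Lemma 5.1 and $\ln(4/\delta)\le G$. With probability at least $1-3\delta/4$, all sets are valid, $\sum_t\bar w_t\le14G$, and
$$\sum_tZ_t\le198\mu HT+29G/\mu\le1400\sqrt{HGT}.\qquad∎$$

### D.5 Bounding $R_3$ and proof of Theorem 5.7

The sum $R_3$ telescopes between calls to the planner. We have $|\varphi_t|\le3H/2$ and $\varphi_t(s_0)=0$. Let $E'$ count the epochs after the first that start away from $s_0$. Then
$$R_3\le3H(1+G/2+E')\le3\sqrt{HGT}+3HE'.$$
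Combining this with (3), (4) and Lemma 5.6,
$$TR(T)\le6\Big(\sum_e\tau_e^2\Big)^{1/2}+3HE'+O(\sqrt{HGT}).$$

For part 1, let $\tau$ be the epoch length. Then $\sum_e\tau_e^2\le T\tau$ and $E'\le T/\tau$, so the first two terms are $O(H^{1/3}T^{2/3})$.

For part 2, $E'=0$. From any history, Markov's inequality shows that $s_0$ is reached within $\lceil2D\rceil$ steps with probability at least $1/2$. With probability at least $1-\delta/4$, every epoch therefore has length at most $\lceil2D\rceil\lceil\log_2(4T/\delta)\rceil$. This gives $\sum_e\tau_e^2=O(DGT)$.

For part 3, $R_1=0$ and $E'=0$, so (3) gives the claim directly. ∎

## E Proofs of the Lower Bounds

### E.1 Proof of Theorem 6.1

Let $N=\lceil(T/K)^{1/3}\rceil\ge2$ and $k=\lceil\log_2(N+1)\rceil$, so that $N+1\le2^k\le2N$. We describe payoffs of norm at most $10$. Dividing them by $10$ changes only $c_0$.

**The game.** There are two components, indexed by $\sigma\in\{0,1\}$. Each has a root and states $(\sigma,i,\varepsilon)$ with $0\le i\le k$ and $\varepsilon=\pm1$. Thus $S=4k+6$. Both players have actions $\pm1$, and the agent also has the action *jump*.

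A jump pays $(0,10)$. With probability $1/K$ it draws a uniformly random state, and otherwise it leaves the state unchanged. This makes the game $KS$-communicating. When the agent does not jump, the rules are as follows.

| State | Payoff | Next state |
|---|---|---|
| root $\sigma$, $b=-1$ (pass) | $(0,0)$ | root $\sigma$ |
| root $\sigma$, $b=+1$ (start) | $(0,\ 1/(2N))$ | $(\sigma,k,a)$ |
| $(\sigma,i,+1)$, $i\ge1$ | $(0,\ -2^{k-i}/N)$ | $(\sigma,i-1,b)$ |
| $(\sigma,i,-1)$, $i\ge1$ | $(0,\ 2^{k-i}/N)$ | $(\sigma,i-1,a)$ |
| $(\sigma,0,\varepsilon)$ | $(\varepsilon,\ \varepsilon(1/2-\sigma)/N)$ | root $\sigma$ |

Play starts at root $0$. Write the cumulative payoff as $(x,y)$, and let
$$F(x,y)=\max_{p\in[0,1]}(px+y),\qquad C=\{F\le0\}.$$
Then $F/\sqrt2\le\operatorname{dist}(\cdot,C)\le\max\{F,0\}$.

**Scalar values.** For $p\in[0,1]$ and component $\sigma$, define
$$u_0=Np-\sigma+\tfrac12,\qquad u_i=|u_{i-1}|-2^{k-i}\quad(1\le i\le k).$$
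By induction, $|u_i|\le2^{k-i}$. For $i<k$, the step from $u_{i-1}$ to $u_i$ is a reflection followed by an even shift, so it preserves the distance to the odd integers. Since $|u_{k-1}|\le2$, that distance equals $\big||u_{k-1}|-1\big|$. Therefore
$$|u_k|=\operatorname{dist}(u_0,2\mathbb Z+1).\tag{6}$$

Set $V_p=0$ at the roots and $V_p(\sigma,i,\varepsilon)=\varepsilon u_i/N$, so that $|V_p|\le2$. Define the *$p$-gain* of a step from $s$ to $s'$ as
$$p\,\Delta x+\Delta y+V_p(s')-V_p(s).$$
The table gives the following $p$-gains:

- A pass, or a step from $(\sigma,0,\varepsilon)$, has gain $0$.
- A start has gain $(1/2+au_k)/N$.
- A step from $(\sigma,i,\varepsilon)$ to $(\sigma,i-1,\varepsilon')$ has gain $(\varepsilon'u_{i-1}-\varepsilon|u_{i-1}|)/N$.

In the last case, the opponent picks $\varepsilon'$ when $\varepsilon=+1$, and the agent picks it when $\varepsilon=-1$. So on steps away from the roots that are not jumps, the opponent can ensure a gain of at least $0$, and the agent can ensure a gain of at most $0$.

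**The set $C$ is approachable.** The values of $u_0$ in the two components differ by $1$. By (6), one component has $|u_k|\ge1/2$. For a fixed $p$, the agent jumps until it reaches that root, and thereafter keeps every $p$-gain nonpositive. Hence $\lambda(\theta)\le0$ on $\Theta=\{(p,1)/\sqrt2:p\in[0,1]\}$.

Apply part 1 of Theorem 5.7 to $f=F/\sqrt2$, in the doubling phases of Appendix C.3. This shows that $C$ is approachable from every state.

**The opponent.** Let
$$L=KN^2,\qquad \eta=\frac1{2N(k+2)},\qquad \Pi_\sigma=\Big\{\frac{j+1/2}N:\ 0\le j<N,\ j\equiv\sigma\ (\mathrm{mod}\ 2)\Big\}.$$
By (6), $u_k=0$ in component $\sigma$ whenever $p\in\Pi_\sigma$. Let $J(s)=0$ at the roots and $J(\sigma,i,\varepsilon)=i+1$. For $s$ in component $\sigma$, define
$$U=y+\max_{p\in\Pi_\sigma}\big\{px-L(p-\tfrac12)^2+V_p(s)\big\}-\eta J(s).$$

Let $\tau$ be the number of steps until $|x|=L$, capped at $T$. Since $x$ moves by $0$ or $\pm1$, we have $|x|\le L$ up to $\tau$. Before $\tau$, the opponent takes a maximizing $p$ at each step. It starts at the roots and ensures a nonnegative $p$-gain elsewhere.

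Every such step that is not a jump raises $U$ by at least $\eta$. To see this, evaluate the new maximum at the old $p$. A start has gain $1/(2N)=(k+2)\eta$ and raises $J$ by $k+1$. Every other step has nonnegative gain and lowers $J$ by $1$.

To handle jumps, let $\Psi(x)=x/2+x^2/(4L)$ and $p^*=1/2+x/(2L)$. Then
$$px-L(p-\tfrac12)^2=\Psi(x)-L(p-p^*)^2 .$$
If $|x|\le L$, then $p^*\in[0,1]$, and each $\Pi_\sigma$ has a point within $2/N$ of $p^*$. At every state we therefore have
$$y+\Psi(x)-4K-3\le U\le y+\Psi(x)+2.\tag{7}$$
A change of state thus costs at most $4K+5\le9K$. The expected increase of $U$ on a jump is at least $10-9\ge\eta$. By optional stopping,
$$\mathbb EU_\tau\ge\eta\,\mathbb E\tau-4K-3 .$$

For $|x|\le L$, inequality (7) also gives
$$F=y+x/2+|x|/2\ge y+\Psi(x)+|x|/4\ge U-2+|x|/4 .$$
On every path, either $\tau=T$ or $|x_\tau|=L$. Hence
$$\mathbb EF(X_\tau)\ge\min\{\eta T,L/4\}-4K-5 .$$

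After $\tau$, the opponent fixes a $p$ attaining $F(X_\tau)$. It passes at the roots and ensures a nonnegative $p$-gain elsewhere. Jumps have $p$-gain at least $6$. So $px+y+V_p(s)$ never decreases, and $F(X_T)\ge F(X_\tau)-4$.

Finally, $(T/K)^{1/3}\le N\le2(T/K)^{1/3}$ gives
$$\mathbb EF(X_T)\ge\frac{K(T/K)^{2/3}}{4(k+2)}-13K .$$
Since $k=O(\log(T/K))$, the second term is at most half of the first once $T/K$ exceeds an absolute constant. Dividing by $10\sqrt2\,T$ completes the proof. ∎

### E.2 Proof of Theorem 6.2

There are two states and one opponent action. The payoff is $1$ in state $0$ and $0$ in state $1$. In the null game, every action switches the state with probability $1/D$. Game $a$ is the same, except that action $a$ leaves state $0$ with probability $(1+\epsilon)/D$, where $\epsilon=\frac18\sqrt{AD/T}\le1$. These games are $D$-communicating and $D$-recurrent with $s_0=0$, and they have $4A$ positive entries.

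Let $\lambda=1/(2+\epsilon)$ and $C=(-\infty,\lambda]$. Put $h(0)=D\lambda$ and $h(1)=0$. In game $a$, the quantity
$$\xi_t=r_t-\lambda+h(s_{t+1})-h(s_t)$$
has conditional mean $\epsilon\lambda$ when an action other than $a$ is played in state $0$. Its conditional mean is $0$ otherwise.

If the agent always plays $a$, the $\xi_t$ are martingale differences with conditional variance at most $(2/D)(D/2)^2=D/2$. Hence $C$ is approachable, and Kolmogorov's inequality gives $\rho^*(n)\le\sqrt{Dn}+D/2+1\le\sqrt{Dn}+D$.

Now start any learner at state $0$. Let $N_a$ and $N_{-a}$ count its plays of $a$ and of the other actions in state $0$. In the null game, the expected time in state $0$ is at least $T/2$. The action with the smallest expected count therefore has $\mathbb E_{\rm null}N_a\le T/A$ and $\mathbb E_{\rm null}N_{-a}\ge T/4$.

The KL divergence from the null game to game $a$ is at most $(T/A)(2\epsilon^2/D)=1/32$. By Pinsker's inequality, $\mathbb E_aN_{-a}\ge T/8$. Since $h$ is largest at the initial state,
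$$\mathbb E_a\operatorname{dist}(X_T,TC)\ge\mathbb E_a[X_T-T\lambda]\ge\epsilon\lambda\,\mathbb E_aN_{-a}\ge\frac{\epsilon T}{24}=\frac{\sqrt{DMT}}{384}.\qquad∎$$
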